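# The Price of Minimum Rank in Decision Trees

Claude

*Autonomous unpublished manuscript*

## 1 Rank versus size of decision trees

Ehrenfeucht and Haussler's [7] algorithm FINDMIN learns by finding a consistent decision tree of minimum rank. Elomaa [8] carried it over to $m$-ary attributes. He reported that heuristic attribute selection makes its trees smaller but that pruning works poorly, and he suspected that minimum rank itself is partly to blame for the latter. Both observations lead to a question that is independent of any heuristic: *how small is the best tree of minimum rank, compared with the smallest tree for the same function?*

We determine the worst case for every fixed $m\ge2$. A function of rank $r$ that has a tree with $s$ leaves also has a minimum-rank tree with at most $s^r$ leaves. We show that $\Omega(s^r)$ leaves can be necessary for every fixed $r\ge2$, and that the worst case over all ranks is $s^{\Theta(\log s)}$. Allowing a higher rank helps only slowly. For Boolean attributes and allowed rank $\alpha\log s$, with $0<\alpha<1$ fixed, the worst case is $s^{(1-\alpha+o(1))r}$, provided that $r\to\infty$ and $r=o(\log s)$. Section 2 shows that, under a suitable nonuniform distribution, even reaching 51% accuracy can cost FINDMIN $s^{\Omega(\log s)}$ leaves, whatever selection and pruning methods are added to it.

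Earlier lower bounds address different questions. Dahiya and Mahajan [6] show that the bound of [7] on log-size in terms of rank is asymptotically tight for the Tribes function, but there *all* trees are large. Simon's [12] VC dimension bound for rank $r$ likewise relies on large targets. Blanc, Lange and Tan [3] prove an $s^{\tilde\Omega(\log s)}$ lower bound for a particular top-down heuristic. They also note that the output of the algorithm of [7] can be quasi-polynomially large, which leaves open whether a better tree of the same rank exists. Trade-offs of size against space or width are known for tree-like resolution [2, 11]. These concern search problems, where two trees may give different answers. We know of no earlier trade-off between rank and size for total functions, where the trees must agree on every instance.

Attributes and classes take values in $\{0,\dots,m-1\}$, and every internal node has $m$ sons. Logarithms are binary unless indicated. The *size* of a tree is its number of leaves. A leaf has *rank* 0. The rank of an internal node is the maximum rank of its sons, plus one if at least two sons attain that maximum. A tree is *reduced* if no path tests an attribute twice. The following facts are immediate by induction.

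1. No son has larger rank than its father, and of any two sons at least one has smaller rank than the father.
2. Replacing the leaves of a tree of rank at most $a$ by trees of rank at most $b$ gives rank at most $a+b$.
3. If every path has at most $k$ edges with a nonzero label, the rank is at most $k$. A tree of size $s$ has rank at most $\log s$.
4. Replacing a subtree by a leaf, or by one of its own subtrees, increases neither rank nor size. This covers pruning, fixing attributes, and reducing a tree.

The size and the rank of a function $f$ are the respective minima over all trees for $f$. We write $\mathrm{size}_\rho(f)$ for the least size of a tree for $f$ of rank at most $\rho$. For $r\le\rho$ let

$$G_m(s,r,\rho)=\max\{\mathrm{size}_\rho(f): f\text{ has size at most }s\text{ and rank at most }r\}.$$

The upper bound is simple.

**Lemma 1** *Let $f$ have size at most $s$ and rank at most $r$, where $r\ge1$.*

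*(i) $\mathrm{size}_r(f)\le s^r$.*

*(ii) If $\rho\ge r$ and $s\ge2^{\rho-r}$, then $\mathrm{size}_\rho(f)\le 2^{\rho-r}(s/2^{\rho-r})^r$.*

*Proof.* (i) A smallest tree has at most $(s-1)/(m-1)$ internal nodes, so $f$ depends on $n\le(s-1)/(m-1)$ attributes. By Fact 4 it has a reduced tree of rank at most $r$ over these attributes. We count leaves as in [7, 8]. A path that always follows a son of maximum rank has at most $(m-1)n$ subtrees hanging from it, each of rank at most $r-1$. By induction on $r$ there are at most $(1+(m-1)n)^r\le s^r$ leaves.

(ii) Put $t=s/2^{\rho-r}$, and cut a smallest tree at the topmost nodes whose subtrees have size at most $t$. A node whose subtree had size at most $2^jt$ has rank at most $j$ in the cut tree. For $j=0$ it is a leaf. For $j>0$ at most one of its sons had size above $2^{j-1}t$, and induction applies. Thus the cut tree has rank at most $\rho-r$.

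A removed subtree, of size $s_v\le t$, computes a restriction of $f$, and this restriction has rank at most $r$. Replace the subtree by the tree given by (i). The result has rank at most $\rho$ by Fact 2, and its size is at most $\sum_v s_v^r\le st^{r-1}$. ∎

For the lower bound we construct two-class functions that can be evaluated in two ways. One way finds the winner of a tournament by playing matches, which takes few leaves but high rank. The other reads the winner's name from the instance and verifies it, which takes low rank but many leaves. The tournament is the sink function used by Chattopadhyay, Mande and Sherif [5]. Letting an instance point to its own certificate is an idea familiar from Göös, Pitassi and Watson [9].

Fix $N\ge2$ *players*, integers $L\ge M\ge1$, and a set of $R$ *rows* with an irreflexive relation called *domination*. A sequence of attributes is *blank* if all its values are 0. To *scan* a sequence is to test its attributes in order until a nonzero value appears. There are four kinds of attributes.

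- Each pair of players has one attribute, their *match*. The values 0 and 1 make one or the other player win. Any other value makes both lose. A *champion* is a player who wins all of its matches. There is at most one.
- Each row is a sequence of $NL$ attributes. Its positions are labeled by players, with $L$ positions for each player. A nonblank row *names* the label of its first nonzero position. A row is *free* if it is nonblank and all rows dominating it are blank.
- Each player has a *selector*, a sequence with one attribute for each row. The player *selects* the row that corresponds to the first nonzero value, if there is one.
- Each player has a *seal*, a sequence of $M$ attributes.

Define $f=1$ if some champion $u$ has a blank seal and selects a free row that names $u$. Otherwise $f=0$.

**Lemma 2** *For every domination relation, $f$ has a tree of size at most $3m^{N+1}R^2NL$ and rank at most $N+1$.*

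*Proof.* Play a knockout: repeatedly test the match between two remaining players and discard one who lost it. This gives a tree of depth $N-1$, at each leaf of which only one player $u$ can be the champion.

Now check the matches and the seal of $u$, rejecting at the first failure, and scan the selector of $u$. If row $a$ is selected, check that the rows dominating $a$ are blank and scan $a$. This part consists of a path of at most $N-1+M+R$ tests, to which $(m-1)R$ paths of at most $RNL$ tests are attached. Its rank is at most 2, and its size is at most

$$(m-1)(N+M+R)+(m-1)^2R^2NL\le3m^2R^2NL.$$

There are $m^{N-1}$ such parts. ∎

We now choose the domination relation. Let $k\ge1$, and let the rows be the $R=3^{k-1}$ words of length $k-1$ over $\mathbb Z_3$. Row $a$ dominates row $b$ if $a_j=b_j+1$ at the first coordinate $j$ where they differ. Of any two distinct rows, exactly one dominates the other. Put $L=kM$ and call the resulting function $f_{k,N,M}$.

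**Lemma 3** *The rank of $f_{k,N,M}$ is at most $k+1$.*

*Proof.* For a word $\pi$ of length at most $k-1$, let $[\pi]$ be the set of rows with prefix $\pi$. We define a procedure SEARCH$(\pi)$ that receives at most $k-|\pi|$ nonzero answers and has one of two outcomes. Either it sees only zeros and reports that all rows of $[\pi]$ are blank, or it returns a nonblank row $a\in[\pi]$ and the player that $a$ names. In the second case no other row of $[\pi]$ is free.

If $|\pi|=k-1$, scan the single row of $[\pi]$. Otherwise scan the concatenation of the rows of $[\pi]$, and report if it is blank. If it is not, a nonzero value is found in a row of $[\pi d]$ for some $d\in\mathbb Z_3$. This row dominates all of $[\pi(d-1)]$, so no row there is free. Call SEARCH$(\pi(d+1))$.

- If the call returns a row, that row is nonblank and dominates all of $[\pi d]$. Return it.
- If the call reports blank rows, it has seen only zeros. Return the result of SEARCH$(\pi d)$.

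In both cases at most $1+(k-|\pi|-1)$ nonzero answers are received, as required.

By Fact 3, SEARCH on the empty word is a tree of rank at most $k$. If all rows are blank, then $f=0$. Otherwise we obtain a row $a$ naming a player $u$, and no other row is free. It remains to check that $u$ wins its matches, that its seal and the rows dominating $a$ are blank, and finally that $u$ selects $a$. These tests form a single path with only leaves hanging from it, so they have rank at most 1. Apply Fact 2. ∎

The next proof descends to sons of smaller rank, as the Prover does in the game of Pudlák and Impagliazzo [10] (see also [6]). We do this only outside the rows. Inside the rows we branch, in order to count leaves.

**Lemma 4** *Every tree for $f_{k,N,M}$ of rank at most $N-1$ has more than $M^{k+1}$ leaves.*

*Proof.* We may assume that the tree is reduced. For every $c=(c_1,\dots,c_k)\in\{1,\dots,M\}^k$ we define a walk from the root that uses only the answers 0 and 1.

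At a match, selector or seal attribute, the walk moves to whichever of the sons 0 and 1 has smaller rank, choosing 0 in a tie. By Fact 1 this happens at most $N-1$ times. Call a player *fresh* if it has lost no tested match and no attribute of its selector or seal has been tested. Each such move ends the freshness of at most one player. Hence a fresh player always exists.

Row attributes are answered in $k$ phases. Phase $j$ has a word $\pi_j$ of length $j-1$, and $\pi_1$ is empty. A test in phase $j$ is *counted* if its row lies in $[\pi_j]$ and its label is currently fresh. The $c_j$-th counted test of the phase is answered 1 and ends the phase. All other row tests are answered 0. If $j<k$ and the 1 falls in row $b$, put $\pi_{j+1}=\pi_j(b_j+1)$. After phase $k$ the walk stops.

The sets $[\pi_j]$ are nested, and every row of $[\pi_j]$ dominates all rows that received a 1 before phase $j$. Consequently,

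$$\text{if }a\in[\pi_j],\text{ then neither }a\text{ nor any row dominating }a\text{ received a 1 before phase }j.\tag{$*$}$$

*The walk meets no leaf before it stops.* Suppose that phase $j$ is in progress. Take a fresh player $u$ and a row $a\in[\pi_j]$. Every test so far of a position of $a$ labeled $u$ was counted and was answered 0. There have been at most $k(M-1)<L$ such tests, so some position $p$ of $a$ labeled $u$ is untested.

Extend the answers as follows. Put 1 at $p$ and 0 at all other untested row positions. Let $u$ win its untested matches and select $a$. Fix all other attributes arbitrarily, except for the seal of $u$. By $(*)$, row $a$ is free and names $u$. So $f=1$ exactly when the seal of $u$ is blank. The function is therefore not determined, and the current node is not a leaf.

*The subtree where the walk stops has more than $M$ leaves.* The last 1 was given at a position $p$ of the row $\pi_k$, labeled by a fresh player $u$. Use the same extension with this $p$ and this $u$. It shows that the function computed by the subtree depends on all $M$ attributes of the seal of $u$.

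*Different vectors give disjoint subtrees.* Let $j$ be the first index with $c_j\ne c'_j$. The two walks coincide up to counted test number $\min(c_j,c'_j)$ of phase $j$, and there they take different sons.

Thus the tree contains $M^k$ disjoint subtrees with more than $M$ leaves each. ∎

Together the four lemmas give the trade-off.

**Theorem 5** *Let $m\ge2$, $2\le r\le\rho$ and $s\ge2^\rho$. Then*

$$\left(\frac{s}{9^r\,r\rho\,m^{\rho+2}}\right)^{r}\ \le\ G_m(s,r,\rho)\ \le\ 2^{\rho-r}\left(\frac{s}{2^{\rho-r}}\right)^{r}.$$

*The lower bound holds already for functions with two classes.*

*Proof.* The upper bound is Lemma 1(ii). Let $X=s/(9^rr\rho\,m^{\rho+2})$. If $X\le1$, the lower bound is trivial. Otherwise take $f_{k,N,M}$ with $k=r-1$, $N=\rho+1$ and $M=\lceil X\rceil\le2X$. By Lemma 2 its size is at most

$$3m^{\rho+2}\,9^{r-2}(\rho+1)(r-1)M\le s.$$

By Lemma 3 its rank is at most $r$. By Lemma 4 its trees of rank at most $\rho$ have more than $M^r\ge X^r$ leaves. ∎

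**Corollary 6** *Fix $m\ge2$ and let $s\to\infty$.*

*(i) For fixed $2\le r\le\rho$ we have $G_m(s,r,\rho)=\Theta(s^r)$.*

*(ii) Over all functions of size at most $s$, the worst-case size of a smallest minimum-rank tree is $s^{\Theta(\log s)}$.*

*(iii) Let $0\le\alpha<1$ be fixed, $r\to\infty$, $r=o(\log s)$, and $r\le\rho=(\alpha+o(1))\log s$. Then $G_2(s,r,\rho)=s^{(1-\alpha+o(1))r}$.*

*Proof.* Parts (i) and (iii) follow by substitution in Theorem 5. In (ii), the upper bound follows from Lemma 1(i), since the rank is at most $\log s$. For the lower bound take $r=\rho=\lfloor\frac12\log_{9m}s\rfloor$, which gives $X\ge s^{1/2-o(1)}$. ∎

The change in size can be abrupt. For fixed $m$ and $2\le r\le\rho$, the function $f_{r-1,\rho+1,M}$ has $n=\Theta(M)$ attributes. It needs $\Omega(n^r)$ leaves at every rank from $r$ to $\rho$, yet by Lemma 2 it has a tree of rank at most $\rho+2$ with $O(n)$ leaves.

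## 2 Limits of heuristic techniques

Given the complete table of a function, FINDMIN returns a minimum-rank tree for it. The lower bounds of Corollary 6 therefore hold for every attribute selection criterion, even one with unlimited computing time. A learner, however, needs only an approximation, and one might hope that pruning removes the excess leaves at little cost in accuracy. Since pruning never raises the rank, we can rule this out by bounding the accuracy of all small trees of low rank.

Let $g_{k,N,M}$ be the function $f$ of Section 1 with $R=k$ rows, $L=M$, and the empty domination relation. Every nonblank row is now free.

**Lemma 7** *(i) The rank of $g=g_{k,N,M}$ is at most $2k$.*

*(ii) There is a distribution under which every tree of rank at most $\rho$ and size at most $S$ disagrees with $g$ with probability at least*

$$\frac12-\frac{\rho}{N}-\frac{\log S}{k\log(NM)}-2^{-M-1}.$$

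*Proof.* (i) Scan each row, which takes rank at most $k$. If no player is named, reject. Otherwise play a knockout among the named players, which takes depth at most $k-1$. Then test the survivor's matches, seal and selector along a single path. The total rank is at most $k+(k-1)+1$.

(ii) Draw an instance $x$ as follows. The attributes outside the rows are independent and uniform in $\{0,1\}$. Independently, each row has a single 1 at a uniformly random position and is 0 elsewhere. The champion, if any, is independent of the seals, so $\Pr[g(x)=1]\le2^{-M}$.

Independently of $x$, choose a position $p$ uniformly from all $kNM$ row positions. Let $a$ be its row and $u$ its label. Obtain $x'$ from $x$ by reversing the matches that $u$ loses, making $u$ select $a$, blanking the seal of $u$, and moving the 1 of row $a$ to $p$. Then $g(x')=1$. Our distribution yields $x$ or $x'$ with probability $1/2$ each.

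Let $T$ be a tree of rank at most $\rho$ and size at most $S$. We may assume that it is reduced. Put $\delta=\Pr[T(x)\ne T(x')]$. Whenever $g(x)=0$ and $T(x)=T(x')$, the tree errs on at least one of the two instances. Its error is therefore at least

$$\tfrac12\,(1-2^{-M}-\delta).$$

To bound $\delta$, consider the path of $x$ in $T$. Let $Y$ be the number of tests outside the rows and $H$ the number of rows whose 1 is found. Let $Q$ be the number of row tests made in a row whose 1 had not been found earlier.

The outputs can differ only if this path tests an attribute that was changed. Fix $x$. A given attribute outside the rows can be changed for at most one choice of $u$. A tested row attribute can be changed only if the 1 of row $a$ was found or if $p$ is among the $Q$ tested positions. Averaging over $x$ gives

$$\delta\le\frac{\mathbb E Y}{N}+\frac{\mathbb E H}{k}+\frac{\mathbb E Q}{kNM}.$$

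We bound the three expectations in turn.

Given the earlier answers, a test outside the rows is a fair coin. By Fact 1 it lowers the rank with probability at least $1/2$. The rank falls at most $\rho$ times, so $\mathbb EY\le2\rho$.

Given the earlier answers, each test counted by $Q$ finds the 1 of its row with probability at least $1/(NM)$. Hence $\mathbb EQ\le NM\,\mathbb EH$.

A leaf whose path finds the 1 in $h$ rows is reached with probability at most $(NM)^{-h}$. So $\mathbb EH\cdot\log(NM)$ is at most the entropy of the leaf reached. This entropy is at most $\log S$, a standard way of bounding size from below (see [1]).

Altogether $\delta\le2\rho/N+2\log S/(k\log(NM))$, which proves the claim. ∎

**Theorem 8** *Fix $m\ge2$ and $0<\epsilon<1/2$, and put $c=\epsilon/17$. Let $s$ be sufficiently large and let $2\le r\le c\log_ms$. There are a two-class function $g$ and a distribution such that*

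*(i) $g$ has at most $s$ attributes, size at most $s$, and rank at most $r$;*

*(ii) every tree of rank at most $c\log_ms$ and size at most $s^{cr}$ has error greater than $1/2-\epsilon$.*

*Proof.* Take $g_{k,N,M}$ with $k=\lfloor r/2\rfloor$, $N=\lfloor\frac13\log_ms\rfloor$ and $M=m^N$. For large $s$ we have $N\ge\frac14\log_ms$ and $r/3\le k\le N$.

The rank is at most $r$ by Lemma 7(i). By Lemma 2 the size is at most $3N^3m^{2N+1}\le m^{3N}\le s$. The number of attributes is $\binom N2+kNM+N(k+M)\le s$.

In Lemma 7(ii) the first subtracted term is at most $4c$, the second is at most $12c$, and the third is less than $c$ for large $s$. ∎

**Corollary 9** *Take the target and the distribution of Theorem 8 with $r=\lfloor c\log_ms\rfloor$. Run FINDMIN on any nonempty, correctly labeled sample with any attribute selection criterion, and prune the result in any way. If the final tree has error at most $1/2-\epsilon$, then it has $s^{\Omega(\log s)}$ leaves, and the sample contained $s^{\Omega(\log s)}$ examples.*

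*Proof.* Some tree of rank at most $r$ is consistent with the sample. Hence the output has rank at most $r$, before and after pruning. By Theorem 8 the final tree has more than $s^{cr}$ leaves.

FINDMIN tests an attribute only if it separates two examples reaching the node. With $\ell$ examples it therefore creates fewer than $\ell$ internal nodes and at most $m\ell$ leaves. Thus $\ell>s^{cr}/m$. ∎

By comparison, a *smallest* consistent tree learns the same target to any fixed accuracy and confidence from $O(s\log s)$ examples, by Occam's razor [4]. The quasi-polynomial sample size thus comes from the preference for minimum rank. Corollary 9 confirms Elomaa's suspicion about pruning in a worst-case sense, even without noise, although it says nothing about the particular domains of his experiments.

The choice of distribution matters. Under the uniform distribution every test in a reduced tree lowers the rank with probability at least $1/2$. By a Chernoff bound, cutting a minimum-rank tree of rank $r$ at depth $O(r+\log(1/\epsilon))$ then introduces error at most $\epsilon$. Since $r\le\log s$, only $(s/\epsilon)^{O(1)}$ leaves remain for fixed $m$. A related early stopping of FINDMIN is analysed in [3].

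Two questions remain open. For $m=2$ and fixed $r$, the bounds of Theorem 5 differ by a factor $2^\rho\rho^{O(1)}$, so the exact exponent is not settled when $r$ is constant and $\rho$ is proportional to $\log s$. We also do not know whether Theorem 8 can hold for a distribution under which the attributes are independent but biased.
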